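# Eradicating Competitive Bi-Virus SIS Epidemics through Perceived Risk on Networks of Finite Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who distance voluntarily stop doing so when infections become rare, which seems to rule out eradication. We ask what an authority can achieve by influencing only the risk that people perceive. We study a stochastic bi-virus SIS epidemic on a connected bounded-degree network of communities, with $K$ individuals per community and $N$ in total. Distancing follows replicator equations, and perceived risk is a control bounded by $\bar r$. We assume that each virus is supercritical in every community when susceptibles do not distance, that it is subcritical under full distancing, and that infection is initially established everywhere. For $K$ above a constant and $\bar r\ge C\log K$, we construct a policy that eradicates both viruses with probability at least $1-1/N$, whatever the number of communities. It takes time at most $(\log N)^C N^{C/\bar r}$, and at most $(\log N)^C\exp(C\sqrt{\log N}/\bar r)$ if $K\ge\sqrt{\log N}$. We also prove two matching lower bounds. If $K\ge(\log N)^2$ and $\bar r\le c\log K$, no policy eradicates in polynomial time. If $K\ge(\log N)^3$ and the diameter is at least $e^{\sqrt{\log N}}$, no policy achieves the above guarantee before time $\exp(c\sqrt{\log N}/\bar r)$. In the mean-field model, no bounded policy eradicates at all.

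## I. Introduction

Whether a population can rid itself of a disease without compulsion is an old question in epidemiology and economics. The usual answer is negative. Protection is worth its cost only while the disease is common, so it is abandoned before the last cases disappear [1], [2].

Evolutionary game models make this feedback explicit [3]. Catalano, Paarporn and Gracy [4], [5] coupled replicator dynamics for social distancing to the competitive bi-virus SIS model [6], [7], and analyzed the fixed points. In their model, perceived risk affects the endemic level but does not enter the stability conditions of the disease-free state. They end [4] by asking whether perceived risk can serve as a control that eradicates both viruses, and by proposing a networked version of the model.

Several other lines of work bear on this question. Maitra, Paarporn and Eksin [8] stabilize the disease-free state by changing the learning rule, so that some people keep distancing at zero prevalence. Numerical studies of finite populations show that behavior affects stochastic fade-out [9], [10]. The closest control results are those of Drakopoulos, Ozdaglar and Tsitsiklis [11], [12], who relate the curing budget needed for fast extinction to the CutWidth of a graph. Their policy, like ours, shrinks the infected region in a planned order, but it acts directly on healing. Perceived risk is a more indirect input, since it has no effect in a community without infections. We know of no earlier eradication guarantee for this input under replicator dynamics.

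In this paper we answer the question of [4] on bounded-degree networks of finite communities. We assume that full distancing makes both viruses subcritical, that both are locally supercritical when susceptibles do not distance, and that infection is initially present at a fixed positive level in every community. Write $L=\log N$.

The contributions are as follows. First, every policy with perceived risk at most $\bar r$ leaves the epidemic alive at time $T$, except with probability $CNT\exp(-Ke^{-C\bar r})$. In the mean-field model, bounded policies never eradicate (Theorem 1). Second, for $K$ above a constant, $\bar r\ge C\log K$ suffices on every connected bounded-degree network (Theorem 2). The required alarm is thus set by the size of one community and not by the size of the population. For fixed $K$, a constant alarm eradicates arbitrarily large epidemics, and on a square torus it does so in time $e^{O(\sqrt L)}$. Finally, if $K\ge L^3$, $\bar r\ge C\log K$ and the diameter is at least $e^{\sqrt L}$, the least time in which eradication can be guaranteed with probability $1-1/N$ is
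$$\exp\Theta\big(\log L+\sqrt L/\bar r\big)$$
(Theorem 3 and Corollary 1).

The policy exploits the memory of the replicator equation, which adds up past perceived risk. A distancing community suppresses its own cases, so on its own it can store only about $\bar r$ units of time of future distancing. Next to an infected community that does not distance, it keeps receiving cases and can store as much as we like. We therefore shrink the non-distancing region one layer at a time, until it consists of small cores where the infection can die out.

The estimates in Section III adapt standard tools: martingale approximation [13], first-moment bounds [14], block constructions [15] and Lipschitz percolation [16], [17]. We include their proofs.

### Paper Outline

Section II presents the model, and Section III collects estimates that hold under every policy. Section IV proves persistence under a small alarm. Section V constructs the eradication policy, and Section VI bounds the speed of all policies. Section VII concludes.

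### Notations

Graph distance is $d(\cdot,\cdot)$. We write $v\sim w$ for adjacent nodes and $v\simeq w$ for nodes that are adjacent or equal. For a set $U$ of nodes, $\overline U$ is $U$ together with its neighbors. The length (Lebesgue measure) of a set of times $I$ is $|I|$, and $x_+=\max\{x,0\}$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\beta_i,\delta_i,q,c_{\mathcal D}$ and the constants in Assumptions 1–3, and never on the graph, $K$, $\bar r$ or the policy. Probabilities of events after a stopping time are conditional on the history at that time.

## II. Model

Let $G$ be a connected undirected graph with $n\ge1$ nodes. Each node is a well-mixed community of $K$ individuals, and $N=nK$. Let $y_{v,i}$ be the fraction of community $v$ infected with virus $i\in\{1,2\}$, and let $y_v=y_{v,1}+y_{v,2}\le1$. Contacts are given by a symmetric matrix $A=(a_{vw})$.

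**Assumption 1.** There are $a,\alpha>0$ such that $a_{vv}\ge\alpha$, $a_{vw}\ge a$ for $v\sim w$, and $a_{vw}=0$ otherwise. Every row sum of $A$ is at most $1$.

All degrees are therefore at most $\Delta:=\max\{2,1/a\}$.

Distancing multiplies contacts by $q\in(0,1)$. As in the analysis of [4], infected individuals always distance. Susceptibles at $v$ distance with probability $z_v$, and we put $u_v=1-(1-q)z_v$. An individual at $w$ carrying virus $i$
$$\text{recovers at rate }\delta_i,\qquad\text{and infects someone at }v\text{ at rate }q\beta_i\,u_v(1-y_v)\,a_{vw}.\tag{1}$$

**Assumption 2.** For $i=1,2$, we have $0<q^2\beta_i<\delta_i<\alpha q\beta_i$.

This is the regime in which behavior matters. Full distancing stops both viruses, while each can persist in a single community whose susceptibles do not distance.

### A. Payoff functions

We use the payoffs of [4] with local prevalences. A susceptible at $v$ receives $-c_{\mathcal D}+\sum_i r_{v,i}y_{v,i}$ for distancing and $-\sum_i r_{v,i}y_{v,i}$ otherwise, where $c_{\mathcal D}>0$.

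The perceived risks $r_{v,i}(t)$ are the control. A *policy of level* $\bar r$ is any nonanticipative choice of $r_{v,i}(t)\in[0,\bar r]$. It may be randomized and may use the entire past.

### B. Coupled evolutionary dynamics

Behavior follows the replicator equation
$$\dot z_v=z_v(1-z_v)\big(2(r_{v,1}y_{v,1}+r_{v,2}y_{v,2})-c_{\mathcal D}\big).\tag{2}$$
Here $z_v$ is a mixed action updated by exponential weights, so it is a continuous variable. Its logit $p_v=\log\frac{z_v}{1-z_v}$ satisfies
$$\dot p_v=2(r_{v,1}y_{v,1}+r_{v,2}y_{v,2})-c_{\mathcal D}\in[-c_{\mathcal D},\,2\bar r y_v-c_{\mathcal D}].\tag{3}$$
By (1), $dy_{v,i}=f_{v,i}\,dt+dm_{v,i}$, where $m_{v,i}$ is a martingale and
$$f_{v,i}=q\beta_iu_v(1-y_v)\sum_w a_{vw}y_{w,i}-\delta_iy_{v,i}.\tag{4}$$
The *mean-field model* is obtained by dropping the martingales. For $n=1$, $a_{vv}=1$ and constant risks, it is the system of [4] with all infected individuals distancing.

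**Assumption 3.** There is $y_0>0$ such that $y_v(0)\ge y_0$ and $y_0\le z_v(0)\le1-y_0$ for all $v$.

Let $T_{\rm ex}$ be the first time at which nobody is infected. We study
$$T^*(\bar r)=\inf\{T:\ \text{some policy of level }\bar r\text{ has }\mathbb P(T_{\rm ex}\le T)\ge1-1/N\}.$$

## III. Analysis: Estimates valid under every policy

Write $u_v=u(p_v)$, where $u$ decreases from $1$ to $q$, and let $\bar\delta=\max_i\delta_i$. By Assumption 2 we can fix $M\ge\log(1/y_0)$, $0<\eta\le\min\{y_0,1/6\}$ and $\gamma,\mu>0$ such that, with $\lambda_i=q\beta_iu(M)$,
$$\alpha q\beta_iu(-M)(1-3\eta)\ge\delta_i+\gamma,\qquad \lambda_ie^{\mu}\le\delta_i-\gamma.\tag{5}$$
Note that $|p_v(0)|\le M$. We call a node *relaxed* if $p_v\le-M$, *cautious* if $p_v\ge M$, and *active* if $y_v\ge\eta$.

The drift $f_v=f_{v,1}+f_{v,2}$ always satisfies $f_v\ge-\bar\delta y_v$. When $y_v\le3\eta$, it also satisfies
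$$f_v\ge-\bar\delta y_v+cy_w\quad(w\sim v),\qquad f_v\ge\gamma y_v\quad(v\text{ relaxed}).\tag{6}$$

Node $v$ is *$\epsilon$-quiet* on $[s,s']$ if $|m_{v,i}(t)-m_{v,i}(s)|\le\epsilon$ for both $i$ and all $t\in[s,s']$.

**Lemma 1 (Growth).** The unit of time and a constant $c_0\in(0,1/4)$ can be chosen so that $h_0:=2M/c_{\mathcal D}\le1/2$ and the following holds. Let $v\simeq w$, $0<\zeta\le\eta$ and $y_w(s)\ge\zeta$, and let $v,w$ be $c_0\zeta$-quiet on $[s,s+1]$. Then:

i) $y_w\ge c_0\zeta$ on $[s,s+1]$, and $y_v\ge c_0\zeta$ on $[s+\frac12,s+1]$;

ii) if $v$ is relaxed on $[s+h_0,s+1]$, then $y_v(s+1)\ge2\zeta$.

*Proof:* Work in the original unit on $[s,s+h]$, with $h\ge\max\{1,2h_0\}$, and first ignore the noise. Then $y_w(s+t)\ge\zeta e^{-\bar\delta t}$. By (6), $y_v(s+h_0)\ge c'\zeta$, with $c'>0$ independent of $h$ and $\zeta$. Afterwards $y_v\ge c'\zeta e^{-\bar\delta h}$ in any case. If $v$ is relaxed, then $y_v(s+h)\ge\min\{3\eta,c'\zeta e^{\gamma(h-h_0)}\}$. Fix $h$ so that this is at least $3\zeta$.

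In general, subtract from $y_v$ the noise accumulated since $s$. The result has derivative $f_v$ and lies within $2c_0\zeta$ of $y_v$, and likewise for $w$. The same comparisons then lose at most $C(h)c_0\zeta$, so a small $c_0$ works.

Finally, take $h$ as the unit of time. This multiplies all rates, $c_{\mathcal D}$ and $\bar r$ by $h$, which changes only the constants in our theorems. □

We keep this unit and put $\xi=c_0\eta$. *Quiet* without a parameter means $\xi$-quiet.

**Lemma 2 (Noise).** Let $\sigma$ be a stopping time, $0<\epsilon\le1$, and $S$ a finite set of pairs $(v,k)$ with integer $k\ge0$. The probability that, for every $(v,k)\in S$, node $v$ fails to be $\epsilon$-quiet on $[\sigma+k,\sigma+k+1]$ is at most $(4e^{-c\epsilon^2K})^{|S|}$.

*Proof:* Each $m_{v,i}$ makes jumps of size $1/K$ at rate at most $CK$. So for $|\lambda|\le1$, the process
$$\exp\big(\lambda K(m_{v,i}(t)-m_{v,i}(s))-C\lambda^2K(t-s)\big)$$
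is a supermartingale in $t\ge s$. For each pair in $S$, choose a virus and a sign, and take $\lambda=\pm\epsilon/(2C)$. Run this process on the corresponding unit interval, stopped when the signed increment first exceeds $\epsilon$. These processes have no common jumps, so their product is a supermartingale. Apply Markov's inequality and sum over the $4^{|S|}$ choices. □

The system is *$\epsilon$-quiet up to $t$* if every node is $\epsilon$-quiet on every subinterval of $[0,t]$ of length at most $1$. By Lemma 2 with $\epsilon/3$, this fails with probability at most
$$4n(t+1)e^{-c\epsilon^2K}.\tag{7}$$

**Lemma 3 (Ignition).** Let $K$ be large, and let $w$ hold an infection at a stopping time $\sigma$. Each of the following has probability at least $c$.

i) A given $v\simeq w$ holds an infection at some time in $[\sigma,\sigma+1]$.

ii) For given $\zeta\le2\eta$, $y_w$ reaches $[\zeta,1]$ within time $C\log K$, provided that $w$ stays relaxed until then or until that time has elapsed.

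iii) A given $v\simeq w$ is active at an integer time in $[\sigma,\sigma+C'\log K]$, provided that it is kept relaxed on this interval.

*Proof:* i) While $y_v=0$, an infected individual at a neighbor transmits to $v$ at rate at least $q^2a\min_i\beta_i$. It recovers at rate at most $\bar\delta$.

ii) While $0<y_w<\zeta$, the count $Y=Ky_w$ has death rate $D_w\le\bar\delta Y$ and, by (5), birth rate at least $D_w+\gamma Y$. Hence $\varrho^{-Y}$ is a supermartingale for $\varrho=1+\gamma/\bar\delta$, and $Y$ exits at $0$ with probability at most $1/\varrho$. For a large constant $C''$, the drift of $\log(Y+C'')$ is at least $\gamma Y/(2(Y+C''))\ge c$. The mean exit time is thus $O(\log K)$, and Markov's inequality gives the claim.

iii) Use i), and then ii) with $\zeta=2\eta$. With probability at least $1/2$, node $v$ is quiet during the next unit of time. Its drift is nonnegative below $2\eta$, so it stays above $2\eta-4\xi\ge\eta$ during that unit. □

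Tracing back who infected whom assigns to each infected individual a *line*, which occupies one node at each earlier time. A line is *sheltered* on an interval if it occupies only cautious nodes during that interval.

**Lemma 4 (Sheltered lines).** Fix an individual who is infected at node $x$ at a stopping time $\sigma$. Consider the individuals infected at time $\sigma+t$ whose lines pass through it at time $\sigma$ and are sheltered on $[\sigma,\sigma+t]$. Give weight $e^{\mu d(x,v)}$ to each one located at $v$. The expected total weight is at most $e^{-\gamma t}$.

*Proof:* An individual with virus $i$ transmits into cautious nodes at total rate at most $\lambda_i$, and the recipient's weight is at most $e^\mu$ times its own. By (5), the drift of the total weight is at most $-\gamma$ times that weight. □

The next lemma lets a relaxed region carry infection even when $K$ is bounded and individual communities often fail.

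**Lemma 5 (Percolation).** Let $K$ be large, $U$ a connected set of $j$ nodes, $m\ge1$ an integer and $\sigma$ a stopping time. Suppose that $U$ is kept relaxed on $[\sigma+h_0,\sigma+m]$.

i) Suppose that all of $U$ is active at $\sigma$. With probability at least $1-me^{-cKj}$, some node of $U$ is active at each time $\sigma+k$, $0\le k<m$.

ii) Suppose that some $x\in U$ is active at $\sigma$. Let $v\in\overline U$ and $4j\le k<m$. With probability at least $1-e^{-cK}-me^{-cKj}$, we have $y_v\ge\xi$ on $[\sigma+k+\frac12,\sigma+k+1]$.

*Proof:* In case i), choose any $x,v\in U$. A spanning tree of $U$ contains a walk $x_0,\dots,x_J$ from a node $x_0\simeq v$ to $x_J=x$ that covers $U$, has $j-1\le J\le2j$, and visits no node more than $\Delta+1$ times.

Consider sites $(l,k)\in\mathbb Z\times\{0,\dots,m-1\}$. A site is *closed* if $0\le l\le J$ and some $w\simeq x_l$ is not quiet on $[\sigma+k,\sigma+k+1]$. All other sites are open. One pair $(w,k)$ closes at most $(\Delta+1)^2$ sites. By Lemma 2, a given set $S$ of sites is therefore entirely closed with probability at most $\varepsilon^{|S|}$, where $\varepsilon=e^{-cK}$.

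Put $\phi=0$ in case i) and $\phi(k)=(J-\lfloor k/2\rfloor)_+$ in case ii). Starting from the sites $(\phi(k),k)$, allow two moves: up from a closed site $(l,k)$ to $(l+1,k)$, and sideways from any site $(l,k)$ to $(l-1,k\pm1)$. Let $F(k)$ be the greatest height reached in column $k$. Then $\phi\le F\le J+1$, $|F(k+1)-F(k)|\le1$, and every $(F(k),k)$ is open.

If $F(k)=\phi(k)+g$ with $g\ge1$, some self-avoiding path reaches this site with $n_1$ upward and $n_2$ sideways moves. Since $|\phi(k)-\phi(k')|\le(|k-k'|+1)/2$, we have $n_1-n_2\ge g-(n_2+1)/2$. Hence $n_1\ge g$ and $n_2<2n_1$. At most $27^{n_1}$ such paths end at a given site, and each contains $n_1$ distinct closed sites. Summing gives
$$\mathbb P\big(F(k)\ge\phi(k)+g\big)\le4(27\varepsilon)^g.$$
Thus $\mathbb P(\max F>J)$ is at most $me^{-cKj}$ in case i), and at most $C\varepsilon+me^{-cKj}$ in case ii).

If $\max F\le J$, then $x_{F(0)}$ is active at $\sigma$. By Lemma 1 ii) and induction, $x_{F(k)}$ is active at $\sigma+k$ for every $k$. This proves i). For $k\ge4j$ we have $\phi(k)=0$, so $F(k)=0$ except with probability $C\varepsilon$. Lemma 1 i) then gives ii). □

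## IV. Persistence under a small alarm

In this section we show that caution cannot accumulate everywhere at once. Let $g_v(t)$ be the time elapsed at $t$ since $v$ was last not cautious, with $g_v(t)=t$ if it has always been cautious.

**Lemma 6.** Let $\bar r\ge1$, and let the system be $\epsilon$-quiet up to $t$, with $\epsilon\le c/\bar r$. Write $g_w=g_w(t)$ and $\nu=\min\{\mu,\gamma/2\}$. For $0\le s\le t$,
$$y_v(t-s)\le C\epsilon+C\max_w e^{-\nu(d(v,w)+(g_w-s)_+)}.\tag{8}$$
If $\Theta\ge1$ and $g_w\ge g_v-\Theta\,d(v,w)$ for all $w$, then
$$p_v(t)\le C\bar r\,\Theta-c_{\mathcal D}g_v/2.\tag{9}$$

*Proof:* Let $H_i=\lambda_iA-\delta_iI$. By (4), $f_{w,i}\le(H_iy_{\cdot,i})_w$ when $w$ is cautious. Otherwise the excess is at most $q\beta_i$. The matrix $e^{\tau H_i}$ is nonnegative, and its power series together with (5) gives
$$\sum_w(e^{\tau H_i})_{vw}\,e^{\mu d(v,w)}\le e^{-\gamma\tau}.$$
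Apply variation of constants to $y_{\cdot,i}$ at time $t-s$. Integration by parts on each unit interval bounds the noise term by $C\epsilon$. The initial value and the excess at $w$ enter only at lags $\tau\ge(g_w-s)_+$. Their total at lag $\tau$ is therefore at most $Ce^{-\gamma\tau/2}$ times the maximum in (8). Integrating over $\tau$ proves (8).

Under the second hypothesis, $d(v,w)+(g_w-s)_+\ge(g_v-s)/\Theta$ for all $w$. Hence $\int_{t-g_v}^t y_v\le C\epsilon g_v+C\Theta$. Since $p_v(t-g_v)\le M$, (3) gives (9). □

Put $\zeta_0=\min\{\eta,c_{\mathcal D}/(8\bar r)\}$. Whenever $y_v<\zeta_0$, we have $\dot p_v\le-3c_{\mathcal D}/4$.

**Theorem 1.** Consider system (1)–(2) under Assumptions 1–3. For all $\bar r\ge1$ and $T\ge1$, every policy of level $\bar r$ satisfies
$$\mathbb P(T_{\rm ex}\le T)\le CnT\exp\big(-Ke^{-C\bar r}\big).$$
In the mean-field model, every such policy has $\max_vy_v(t)\ge e^{-C\bar r}$ for all $t\ge0$.

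*Proof:* Suppose that the system is $\epsilon$-quiet up to $T+1$, where $\epsilon=e^{-C'\bar r}$ and $C'$ is large. By (7), it suffices to show that $\max_vy_v(T)\ge e^{-C\bar r}$. This also covers the mean-field model.

Let $t_0$ be the supremum of the times $t\le T$ at which $\max_vy_v(t)\ge\zeta_0$. Jumps are at most $2\epsilon$, so some $v$ has $y_v(t_0)\ge\zeta_0/2$.

Let $w$ minimize $d(v,w)+g_w(t_0)$. By (8) with $s=0$, the minimum is at most $C\bar r$. Minimality gives $g_x\ge g_w-d(w,x)$ for all $x$, so $p_w(t_0)\le C\bar r$ by (9). All logits decrease at rate at least $3c_{\mathcal D}/4$ on $(t_0,T]$. Hence there is an integer $m_1$ with $d(v,w)\le m_1\le C\bar r$ such that $w$ is relaxed from $t_0+m_1$ until $T$.

Choose an integer $m_2\le C\bar r$ with $2^{m_2}c_0^{m_1}\ge2$, and suppose that $T\ge t_0+m_1+m_2$. Lemma 1 i), applied along a shortest path, gives $y_w(t_0+m_1)\ge c_0^{m_1}\zeta_0/2$. Lemma 1 ii) then brings $y_w$ up to $\zeta_0$ within $m_2$ further steps. This contradicts the definition of $t_0$.

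So $T-t_0<m_1+m_2$, and Lemma 1 i) gives $y_v(T)\ge c_0^{m_1+m_2}\zeta_0/2\ge e^{-C\bar r}$. All levels used are at least $e^{-C\bar r}$, so a large $C'$ meets the quietness requirements. □

**Remark 1.** If $1\le\bar r\le c\log K$, the bound is at most $CnT\exp(-K^{3/4})$. For $K\ge L^2$, the epidemic then survives until time $\exp(K^{3/4}/2)$ with probability tending to one as $N\to\infty$. This time exceeds every power of $N$.

## V. Eradication under a logarithmic alarm

Let $\ell_G$ be the least integer, not smaller than $\sqrt L$, such that every ball of that radius contains at least $L$ individuals. Connectedness gives $\ell_G\le\lceil L\rceil$ always, and $\ell_G=\lceil\sqrt L\rceil$ when $K\ge\sqrt L$.

We choose three large constants in order: $\kappa$, then $C_0$, then $K_0$. Until Theorem 2 we assume $K\ge K_0$ and $C_0\log K\le\bar r\le C_0L$. In particular $L$ and $\bar r$ are large. Put
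$$b=\lceil L^2\rceil,\qquad W=16b^2,\qquad B=M+1+c_{\mathcal D}W,\qquad j_0=\Big\lceil\frac{\kappa\log L}{K}\Big\rceil\le n.$$

### A. Storing caution

Each node uses $r_{v,1}=r_{v,2}=r_v$ in one of two modes:
$$\textit{alarm: } r_v=\bar r,\qquad\qquad\textit{hold: } r_v=\bar r\min\{1,(-M-p_v)_+\}.$$
On hold, $p_v$ falls at rate $c_{\mathcal D}$ until the node is relaxed, and the node then stays relaxed. The purpose of this mode is to keep $p_v$ from becoming very negative.

A set of nodes is *occupied* on an interval if every subinterval of length $b$ contains a time at which the set holds an infection. Node $v$ is *exposed* on an interval if every subinterval $I$ with $|I|\ge W$ satisfies $|\{t\in I:y_v(t)\ge\xi\}|\ge c_1|I|$. The constant $c_1\in(0,1)$ is fixed by the next lemma.

**Lemma 7 (Exposure).** Let $U$ have at least $j_0$ nodes, any two of which are joined inside $U$ by a path of at most $b/8$ nodes. Let $v\in\overline U$, and let $U$ be kept relaxed on a deterministic interval $I\subset[0,N]$. Except with probability $Ne^{-cb}$, node $v$ is exposed on every subinterval of $I$ on which $\overline U$ is occupied.

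*Proof:* Divide time into blocks of length $4b$, and consider a block inside $I$. It is *vacant* if $\overline U$ holds no infection during its first $b$ units. It is *good* if $y_v\ge\xi$ for a total time of at least $b/4$ in it.

Suppose that an infection is present in $\overline U$ during the first $b$ units. By Lemma 3 iii), with probability at least $c$ some $x\in U$ is active at a time $\sigma$ in the first half of the block. Choose a connected $U'\subset U$ with $x\in U'$, $v\in\overline{U'}$ and $j_0\le|U'|\le b/4$. Apply Lemma 5 ii) with $m=2b$. Since $Kj_0\ge\kappa\log L$, each step $k\in[b,2b)$ succeeds with probability at least $3/4$. By Markov's inequality, at least half of these steps succeed with probability at least $1/2$, and then the block is good.

Thus each block is vacant or good with conditional probability at least some $c'>0$. By Azuma's inequality, among $b$ consecutive blocks at least $c'b/2$ are vacant or good, except with probability $e^{-cb}$. Take a union bound over such groups of blocks.

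If $\overline U$ is occupied on an interval, no block inside that interval is vacant. Every interval of length at least $W$ is at least half covered by disjoint groups, each of length $W/4$. The claim follows with $c_1=c'/64$. □

Put $\theta=2c_{\mathcal D}/(\xi c_1\bar r)$. Since $\bar r$ is large, $\theta\le1/100$.

**Lemma 8 (Charging).** Let $v$ be exposed on $[s,s']$, with $s'-s\ge W$. If $v$ is on alarm throughout, then
$$p_v(s')\ge p_v(s)+2c_{\mathcal D}(s'-s)/\theta.$$
If $v$ is on hold throughout, then $p_v(s')$ is at least the minimum of this quantity and $-B$.

*Proof:* On alarm, (3) gives a gain of at least $(2\bar r\xi c_1-c_{\mathcal D})(s'-s)$, which proves the first claim.

On hold, $r_v=\bar r$ whenever $p_v\le-M-1$. If $p_v<-M-1$ throughout, the first claim applies. Otherwise, consider the last time in $[s,s']$ at which $p_v\ge-M-1$. If it is at least $W$ before $s'$, then $p_v$ has gained since. If not, $p_v$ has lost at most $c_{\mathcal D}W$. □

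### B. The policy

Put
$$\ell=\lceil\kappa\ell_G+\log K\rceil,\qquad\Lambda=3+\lceil(4+\log\Delta)/\mu\rceil.$$
Choose a maximal family of connected sets of $j_0$ nodes at mutual distances greater than $\Lambda\ell$. We call these sets *cores*. *Ring* $j$ consists of the nodes at distance $j$ from the nearest core. By maximality and $j_0\le\ell$, all rings beyond $(\Lambda+1)\ell$ are empty.

For a core $O$, let $U_j(O)$ be the set of nodes within distance $j$ of $O$. The sets $U_\ell(O)$ are the *districts*, and all remaining nodes form the *belt*.

Let $\tau_0$ be the least even integer that is at least $W/\theta$, so that $\tau_0\le L^6$. Put
$$\tau_j=\tau_0(1+\theta)^j,\qquad P=\lceil8\bar r\tau_\ell/c_{\mathcal D}\rceil,\qquad k_*=\lceil4L/\ell\rceil,\qquad Q=\lceil L^{C_1+2}\rceil.$$
Here $C_1$ is the constant of Lemma 9 below, which concerns a single period and does not depend on $Q$. Let $T_2$ be the least multiple of $P$ that exceeds
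$$k_*(Q+2)P(1+4\theta)^{k_*}.\tag{10}$$
Set $t_*=0$ if the belt is empty, and $t_*=\lceil T_2(1+\theta)^{\Lambda\ell}\rceil$ otherwise. Let $T=t_*+T_2$.

Since $\sqrt L\le\ell\le CL$, we have $k_*\le5\ell$, and hence
$$T_2\le L^Ce^{21\theta\ell}\le e^\ell,\qquad T\le L^Ce^{C\ell/\bar r}\le N.\tag{11}$$

Every node is on hold, except as follows.

- **Belt.** For $j>\ell$, ring $j$ is on alarm from time $T-\tau'_j$ onward. Here $\tau'_j=T_2(1+\theta)^{j-\ell}$ for $j\ge\ell$.
- **Districts.** Divide $[t_*,T]$ into periods of length $P$. In the period ending at $t_e$, ring $j$ is on alarm during $[t_e-\tau_j,t_e)$ for $1\le j\le\ell$. The cores are on alarm during $[t_e-\tau_0/2,t_e)$.

By (3) and the choice of $P$, the following relaxation guarantees hold surely.

- If the belt is nonempty and $j\ge\ell$, then $U_j(O)$ is relaxed on $[h_0,T-\tau'_j]$.
- For $1\le j\le\ell$, the set $U_j(O)$ is relaxed on $[t_e-P/2,t_e-\tau_j]$ in every period.
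- The core $U_0(O)=O$ is relaxed on $[t_e-P/2,t_e-\tau_0/2]$ in every period.

### C. Extinction

Let $D=U_\ell(O)$ be a district. A *$D$-chain* on an interval is a line that visits no other district and is not sheltered on any subinterval of length $b$.

We say that $D$ is *ready* in the period ending at $t_e$ if, at time $t_e-\tau_0$, the nodes of $O$ have $p_v\ge-B$, while all other nodes of $D$ and all belt nodes have $p_v\ge M+c_{\mathcal D}\tau_0$.

**Lemma 9.** Given the history at $t_e-\tau_0$, if $D$ is ready, then with probability at least $L^{-C_1}$ there is no $D$-chain on $[t_e-\tau_0,t_e]$.

*Proof:* Write $s_0=t_e-\tau_0$ and $s_1=t_e-\tau_0/2$. The belt and $D\setminus O$ stay cautious until $t_e$. So a $D$-chain must visit $O$ during $[s_0,s_0+b]$.

At time $s_1+1$, the chain therefore belongs to the following set $\mathcal Z$: the infected individuals who are in $O$, or whose lines left $O$ after $s_0$ and have been sheltered since. The core transmits at total rate at most $CKj_0$. Lemma 4 thus gives $\mathbb E|\mathcal Z|\le CKj_0$.

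*Case $j_0>1$.* Here $Kj_0\le2\kappa\log L$, so $|\mathcal Z|\le C\log L$ with probability at least $1/2$. Realize transmissions by thinning independent Poisson clocks of constant rate. With probability at least $c^{|\mathcal Z|}$, every member of $\mathcal Z$ recovers within one time unit without transmitting. This proves the claim.

*Case $j_0=1$.* Now $O=\{o\}$ and $K\ge\kappa\log L$. If $o$ holds no infection during $[s_0,s_0+b]$, there is no chain.

Otherwise, by Lemma 3 iii), with probability at least some $c'>0$ the node $o$ is active at an integer time before $s_0+2b$. With probability at least $1-4\tau_0e^{-cK}\ge1/2$, it is then quiet on all unit steps until $s_1+1$. In that event, Lemma 1 gives $y_o\ge\xi$ until $s_1+1$.

While $p_o\le-M-1$, we then have $\dot p_o\ge\bar r\xi\ge c_{\mathcal D}$. Since $p_o(s_0)\ge-B$ and $\tau_0/2\ge W+4b$, it follows that $p_o(s_1)\ge-M-1$. One unit of alarm gives $p_o(s_1+1)\ge M+\bar r\xi/2$. So $o$ stays cautious for a further time $t'=\bar r\xi/(2c_{\mathcal D})\le\tau_0/2-1$, during which every $D$-chain is sheltered.

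By Lemma 4, the probability that some line from $\mathcal Z$ survives sheltered for time $t'$ is at most $CKe^{-\gamma t'}$. This is at most $c'/4$, because $\bar r\ge C_0\log K$. Hence there is no chain with probability at least $c'/4$. □

Our main result is the following.

**Theorem 2.** Consider system (1)–(2) under Assumptions 1–3. There are constants $K_0,C_0,C$ such that, whenever $K\ge K_0$ and $\bar r\ge C_0\log K$,
$$T^*(\bar r)\le(\log N)^C\exp\big(C\ell_G/\bar r\big).$$
The bound is achieved by a policy in which each node uses only the clock, its ring number and its own $z_v$.

*Proof:* Replacing $\bar r$ by $\min\{\bar r,C_0L\}$ changes the bound by at most a constant factor. We use the policy above. By (11) and $\log K\le\bar r/C_0$, its horizon $T$ obeys the stated bound.

*Step 1: good events.* We first show that the following five events hold together with probability at least $1-1/N$.

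(a) *No line is sheltered on a subinterval of $[0,T]$ of length $b$.* Apply Lemma 4 at integer times. The failure probability is at most $(T+1)Ne^{-\gamma(b-1)}$.

(b) *The conclusion of Lemma 7 holds for every $U_j(O)$ with $j\le(\Lambda+1)\ell$, every $v\in\overline{U_j(O)}$, and every interval of guaranteed relaxation.* The sets $U_j(O)$ have internal diameter at most $CL$, so the lemma applies. There are only polynomially many choices in $N$.

(c) *If the belt is nonempty, every district is occupied on $[1,t_*]$.* In this case each core is the start of a shortest path of length $\ell$ leading away from it. The district therefore contains at least $(\kappa-1)/3$ disjoint balls of radius $\ell_G$, and so at least $(\kappa-1)L/3$ individuals. All nodes are active at time $0$. Lemma 5 i) bounds the total failure probability by $N^2e^{-c(\kappa-1)L/3}\le N^{-3}$.

(d) *No district $D$ has $Q$ consecutive periods in each of which it is ready and is covered by a $D$-chain.* By Lemma 9, the failure probability is at most $N^2e^{-L^2}$.

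(e) *There is no sequence of $k_*$ successive crossings during $[t_*,T]$.* A *crossing* is a transmission out of a district, followed by a sheltered line, followed by a transmission into another district. Crossings are *successive* if each starts after the previous one ends, from the district where it ended.

To bound the probability of failure in (e), note that a district has at most $j_0\Delta^{\ell+1}$ nodes. Distinct districts are more than $(\Lambda-2)\ell$ apart. By Lemma 4, (11) and $K\le e^\ell$, the expected number of crossings out of a given district after any stopping time in $[t_*,T]$ is at most
$$CT_2Kj_0\Delta^{\ell+1}e^{-\mu(\Lambda-2)\ell}\le e^{-\ell}.$$
Condition at each arrival time and use induction. The expected number of sequences is at most $Ne^{-\ell k_*}\le N^{-3}$.

The rest of the proof is deterministic on these five events.

*Step 2: the belt becomes cautious.* Suppose that the belt is nonempty. Let $v$ lie in ring $j>\ell$, and let $O$ be a nearest core. By (b) and (c), applied to $U_{j-1}(O)$, node $v$ is exposed on $[1,T-\tau'_{j-1}]$.

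Lemma 8 gives $p_v(T-\tau'_j)\ge-B$. The alarm then runs for time $\theta\tau'_{j-1}\ge W$ inside this interval, so
$$p_v(T-\tau'_{j-1})\ge-B+2c_{\mathcal D}\tau'_{j-1}\ge M+c_{\mathcal D}\tau'_{j-1}.\tag{12}$$
Thus $p_v(t)\ge M+c_{\mathcal D}(T-t)$ for all belt nodes and all $t\in[t_*,T]$.

The same exposure argument gives $p_v(t_*)\ge-B$ for all district nodes. If the belt is empty, this holds by Assumption 3.

*Step 3: a chain makes its district ready.* Suppose that a $D$-chain covers the period ending at $t_e$. The belt is cautious, so the chain visits $D$ in every interval of length $b$. By (b), all nodes of $D$ are exposed on $[t_e-P/2,t_e-\tau_\ell]$, which has length at least $P/4$.

Let $\pi=\min_{v\in D}p_v(t_e-\tau_\ell)$. Let $\pi^-$ be the corresponding minimum at any time in $[t_e-P-\tau_\ell,\,t_e-P]$. By Lemma 8 and (3),
$$\pi\ge\min\Big\{\pi^--c_{\mathcal D}P+\frac{c_{\mathcal D}P}{2\theta},\,-B\Big\}\ge\min\Big\{\pi^-+\frac{c_{\mathcal D}P}{4\theta},\,-B\Big\}.\tag{13}$$

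We claim that $\pi\ge-B$ implies that $D$ is ready. We show by downward induction on $j$ that, at time $t_e-\tau_j$, the nodes of $U_j(O)$ have $p_v\ge-B$ and the other nodes of $D$ have $p_v\ge M+c_{\mathcal D}\tau_j$. This holds for $j=\ell$.

Assume it for some $j\ge1$. On $[t_e-\tau_j,t_e-\tau_{j-1}]$, the only non-cautious nodes available to the chain lie in $U_j(O)=\overline{U_{j-1}(O)}$. That set is therefore occupied, and by (b) all its nodes are exposed. The interval has length $\theta\tau_{j-1}\ge W$. By Lemma 8, the nodes of $U_{j-1}(O)$ end it with $p_v\ge-B$. As in (12), the nodes of ring $j$ in $D$ end it with $p_v\ge M+c_{\mathcal D}\tau_{j-1}$. This completes the induction, and $j=0$ gives the claim.

*Step 4: chains are short.* Suppose that a $D$-chain runs from $t_*+s$ to $t_*+s'$. At the start of its first full period, all logits in $D$ are at least $-B-c_{\mathcal D}(s+P)$.

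By (13) and Step 3, the district is ready in full period number $\lceil4\theta(s/P+1)\rceil$ and in all later full periods of the chain. By (d), there are fewer than $Q$ of these. Hence
$$s'\le(1+4\theta)s+(Q+2)P.\tag{14}$$

*Step 5: no line reaches $T$.* Suppose that someone is infected at time $T$. By (a) and Step 2, the line of this individual visits a district during $[t_*,T]$. Cut the line whenever it enters a district different from the one it last visited.

By (a), each piece is a chain. Each cut ends a crossing, and these crossings are successive. By (e), there are at most $k_*$ pieces. Iterating (14) from $s=0$ shows that $T_2$ is at most the quantity in (10), a contradiction. □

**Remark 2 (Epidemiological interpretation).** For $K\ge\max\{K_0,L^2\}$ and large $N$, Theorems 1 and 2 show that the least level permitting eradication in polynomial time is $\Theta(\log K)$, on every admissible network. In the single population of [4], it is $\Theta(\log N)$.

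For fixed $K\ge K_0$ and any $\epsilon>0$, a level independent of $N$ eradicates within time $N^\epsilon$ once $N$ is large. On tori of dimension at least two and on expander families, $\ell_G=O(\sqrt L)$, and the time is $e^{O(\sqrt L)}$.

## VI. Optimality of the eradication time

The factor $\exp(C\sqrt L/\bar r)$ is not an artifact of our policy. We show that the last infected individual has a small chance of outrunning any policy, by moving through communities that have lost their caution.

**Theorem 3.** Consider system (1)–(2) under Assumptions 1–3. Suppose that $N$ is large, $K\ge L^3$, and $G$ has diameter at least $e^{\sqrt L}$. For every $\bar r\ge1$,
$$T^*(\bar r)\ge\max\big\{cL,\ \exp(c\sqrt L/\bar r)\big\}.$$

*Proof:* An initially infected individual is still infected at time $t$ with probability at least $e^{-\bar\delta t}$. So $T^*\ge L/\bar\delta$.

Let $T=\exp(c_2\sqrt L/\bar r)$, with $c_2\le1/2$ a small constant. We may assume $T\ge L/\bar\delta$, which gives $\bar r\le\sqrt L$. Fix a policy. We show that $\mathbb P(T_{\rm ex}>T)>1/N$.

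Let $\sigma$ be the first time at which exactly one individual is infected, and let $o$ be that individual's node. If $\sigma>T$, then $T_{\rm ex}>T$.

Let $\mathcal E$ be the event that one of the following happens:

- the system is not $\epsilon$-quiet up to $2T+1$, where $\epsilon$ is a small constant multiple of $\zeta_0$;
- $\sigma\le T$, and the infection reaches distance $e^{\sqrt L}/3$ from $o$ by time $\sigma+T$.

Since $\epsilon^2K\ge cL^2$, the first event has probability at most $N^{-3}$ by (7). For the second, sum $e^{d(o,\cdot)}$ over the infected individuals at time $\sigma+t$ and multiply by $e^{-Ct}$. This is a supermartingale, so the probability is at most $\exp(CT-e^{\sqrt L}/3)$. Hence $\mathbb P(\mathcal E)\le N^{-2}$.

From now on, condition on the history at $\sigma\le T$.

*Step 1: nodes with little caution are dense.* Let $\lambda=c/\bar r$ with $c$ small. Given a node $x$, let $v$ minimize $\log(1+g_v(\sigma))+\lambda d(x,v)$. Then
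$$d(x,v)\le\rho:=\lceil\lambda^{-1}\log(1+T)\rceil.$$
Minimality also gives $g_w\ge g_v-\lambda(1+g_v)d(v,w)$ for all $w$. If the system is $\epsilon$-quiet up to $\sigma$, then (9) with $\Theta=\max\{1,\lambda(1+g_v)\}$ gives $p_v(\sigma)\le C_2\bar r$ for a constant $C_2$.

Take a shortest path from $o$ whose length is at least half the diameter. For each $j\ge1$, choose a node $x_j$ with $p_{x_j}(\sigma)\le C_2\bar r$ within distance $\rho$ of the point at distance $3\rho j$ along the path, as long as that point exists. Put $x_0=o$. These nodes are distinct, and $d(x_j,x_{j+1})\le5\rho$. Since $\rho\le C\sqrt L$, the last of them is at distance more than $e^{\sqrt L}/3$ from $o$.

*Step 2: each of these nodes can sustain the infection.* For $j\ge1$, say that $x_j$ is *touched* at the first time after $\sigma$ at which $y_{x_j}\ge\zeta_0$. Put $t_0=4(C_2\bar r+M)/c_{\mathcal D}$.

If $t\ge t_0$ and $x_j$ is untouched before $\sigma+t$, then
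$$p_{x_j}(\sigma+t)\le-M-c_{\mathcal D}t/2.\tag{15}$$
Suppose that $x_j$ is touched at $\sigma+t$. By (3), it stays relaxed until $\sigma+(1+\theta')t$, where $\theta'=c_{\mathcal D}/(4\bar r)$. We call this time its *deadline*. Outside $\mathcal E$, Lemma 1 shows that $x_j$ holds an infection until its deadline or until $\sigma+T$, whichever comes first.

*Step 3: a relay.* With probability at least $e^{-Ct_0}$, the lone individual neither recovers nor transmits until $s_0=\sigma+t_0$. Suppose that this happens. The *leader* is the touched node of largest index, or $x_0$ if none has been touched.

At time $s_k$ we make an *attempt*. It succeeds if a node of larger index than the current leader is touched later. After a success, let $s_{k+1}$ be the first subsequent time that equals the deadline of the leader at that time. Then
$$s_{k+1}-\sigma\ge(1+\theta')(s_k-\sigma).$$

Suppose that at time $s_k$ the leader $x_j$ holds an infection and is not the last node. By (15), $x_{j+1}$ is relaxed until it is touched. Apply Lemma 3 i) at most $5\rho$ times and then Lemma 3 ii). The attempt succeeds with probability at least $e^{-C\rho}$.

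If this supposition fails, or if the nodes of Step 1 cannot be chosen, declare this attempt and all later ones successful by default. Outside $\mathcal E$, no default occurs before time $\sigma+T$.

After $m=\lceil C\bar r\log T\rceil$ genuine successes we have $s_m\ge\sigma+T$. So if the first $m$ attempts succeed and $\mathcal E$ does not occur, the infection is alive at time $T$. Therefore
$$\mathbb P(T_{\rm ex}>T)\ge e^{-Ct_0-C\rho m}-N^{-2}\ge e^{-C\bar r^2\log^2T}-N^{-2}=N^{-Cc_2^2}-N^{-2}.$$
For small $c_2$, this exceeds $1/N$. □

Since $K\ge L^3$ implies $\ell_G=\lceil\sqrt L\rceil$, Theorems 2 and 3 match.

**Corollary 1.** Under the hypotheses of Theorem 3, for every $\bar r\ge C_0\log K$,
$$\log T^*(\bar r)=\Theta\Big(\log\log N+\frac{\sqrt{\log N}}{\bar r}\Big).$$

## VII. Conclusion

We studied perceived risk as a control in the bi-virus model with replicator-driven distancing, in the regime where distancing decides whether the viruses persist. A bounded control never eradicates in the mean-field model. On a bounded-degree network of sufficiently large finite communities with established infection, a level of order $\log K$ does, regardless of the number of communities. This level is necessary for polynomial-time eradication when $K\ge(\log N)^2$. When $K\ge(\log N)^3$ and the diameter is large, we also determined the order of the logarithm of the optimal time.

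The results describe what the model permits and are not practical advice. The policy deliberately tolerates infection while caution accumulates. It also relies on the unlimited memory of the replicator equation and on the absence of imported cases.

Several questions remain open. We do not know the optimal time for bounded $K$ or for networks of small diameter. We also do not know whether a bounded level suffices when communities are subcritical on their own, or when people gradually forget past infections.
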